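\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\hd}{hd}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\begin{document}

\title{Multidimensional Chebyshev spaces of finite contrast and the exact order of harmonic widths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Harmonic widths measure how well the cylinder $\{u:\|Lu\|_{L_2(D)}\le1\}$, where $D\subset\mathbb R^n$ and $L$ is elliptic of order $2p$, is approximated by the solution space of an elliptic equation of order $2M$, enlarged by $N$ dimensions. Kounchev computed them for $M\le p$. We treat every $M>p$, for variable coefficients of contrast at most $\kappa$ with no bound on their derivatives. There are three results.

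1. The widths have the exact order $\bigl(N+(\sqrt\kappa\log\kappa)^{n-1}\bigr)^{-2p/n}$.

2. Kounchev's extremal space remains asymptotically extremal, with constant one, when $N\gg(\sqrt\kappa\log\kappa)^{n-1}$. This threshold is sharp.

3. If the factors of the equation change a bounded number of times, the order is $\bigl(N+M^n(\sqrt\kappa\log\kappa)^{n-1}\bigr)^{-2p/n}$, uniformly for $M$ up to any fixed power of $\kappa$.

\textbf{MSC2020:} 41A46, 35J40, 41A17.

\textbf{Keywords:} Kolmogorov widths, harmonic widths, Chebyshev spaces, high contrast.
\end{abstract}

\section{Introduction}

Kolmogorov \cite{Kol} found the $N$-dimensional spaces which best approximate the set $\{\|f^{(p)}\|_{L_2(0,1)}\le1\}$. In a domain $D\subset\mathbb R^n$, $n\ge2$, an elliptic operator $L$ of order $2p$ defines the analogous set
\[
K_p^*=\{u\in H^{2p}(D):\|Lu\|_{L_2(D)}\le1\}.
\]
It contains an infinite-dimensional subspace, so its Kolmogorov widths are infinite. Kounchev \cite{K1,K2} therefore approximated it by sums $X_M+F_N$, where $\dim F_N=N$ and $X_M$ is the solution space of an elliptic operator of order $2M$. The least error is the \emph{harmonic width} $\hd_{M,N}$. His main theorem \cite[Theorem 23]{K2} says, for $L$ with constant coefficients, that
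\[
\hd_{M,N}=\infty\quad(M<p),\qquad \hd_{p,N}=\lambda_{N+1}^{-1/2},
\]
where the $\lambda_j$ are the Dirichlet eigenvalues of $LL^*$. It does not cover $M>p$.

For $M>p$ the answer turns out to depend on the ellipticity constants of the approximating operator. We measure them by one number, the \emph{contrast} $\kappa$, write $\hd^\kappa_{M,N}$ for the corresponding width, and put
\[
\nu_\kappa=(\sqrt\kappa\,\log\kappa)^{n-1}.
\]
Our results, stated in full in Theorems \ref{main} and \ref{uniform}, are the following.

\begin{enumerate}
\item For every $M>p$, uniformly in $N$ and in large $\kappa$,
\[
\hd^\kappa_{M,N}\asymp(N+\nu_\kappa)^{-2p/n}.
\]
Here $L$ may have variable coefficients.
\item The ratio of $\hd^\kappa_{M,N}$ to Kounchev's value $\lambda_{N+1}^{-1/2}$ tends to $1$ if $N/\nu_\kappa\to\infty$, and to $0$ if $(N+1)/\nu_\kappa\to0$.
\item For fixed $\kappa$ and $N$ the widths decay only polynomially in $M$. If the factors of the operator change a bounded number of times, the order is $(N+M^n\nu_\kappa)^{-2p/n}$ up to a power of $\log M$. There is no logarithmic loss when $M\le\kappa^a$, for any fixed $a$.
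\end{enumerate}

The lower bounds use the energy determinant of Li and Wang \cite{LW}. Hauck, Ma and Peterseim \cite{HMP}, who also credit a manuscript of K.~Jin, recently applied it to the local widths of Babu\v ska and Lipton \cite{BL}. For solutions of one equation $\dv A\nabla u=0$ they bound the $k$-th local width, in energy norms, by $\exp(-c\kappa^{-1/2}k^{1/(n-1)})$. We adapt the determinant argument to a chain of $M$ equations in which only the $L_2$ norm of the first unknown is controlled.

The upper bounds, including the logarithm, come from a Jackson type theorem for operators $P'L$. Theorems of this kind are asked for, in the uniform norm, in Problem 3 of \cite{K2}; the polyharmonic case is in \cite{K3}. Our main construction borrows the idea of frequency-division multiplexing from signal processing. A second one, needed for finitely many $M$ when $n>4p$, uses thin conducting fibres. Such fibres are a known source of nonlocal effects in homogenization \cite{BB,CS}.

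\section{Multidimensional Chebyshev spaces of finite contrast}

Throughout, $D\subset\mathbb R^n$ is a bounded domain with $C^\infty$ boundary, $n\ge2$, and $d=n-1$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L_2$ norm and scalar product; closures of function spaces are taken in $L_2(D)$. Functions are real, except in Fourier expansions.

\begin{definition}
A \textbf{Chebyshev operator} of order $2M$ is a product
\[
P=Q_M\frac1{\rho_M}\cdots Q_1\frac1{\rho_1},\qquad Q_j=\dv A_j\nabla+b_j\cdot\nabla+c_j,
\]
with coefficients and weights in $C^\infty(\overline D)$, such that $A_j=A_j^T>0$ and $\rho_j>0$ on $\overline D$, and the Dirichlet problem for each $Q_j$ is uniquely solvable. Its \textbf{Chebyshev space} is $X(P)=\{u\in H^{2M}(D):Pu=0\}$.

A space has \textbf{contrast} at most $\kappa$ and at most $r$ \textbf{switches} if it equals $X(P)$ for a product in which
\[
I\le A_j\le\kappa I,\qquad1\le\rho_j\le\kappa,\qquad|b_j|^2+|c_j|\le\sqrt\kappa,
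\]
and $(A_j,\rho_j)\ne(A_{j+1},\rho_{j+1})$ for at most $r$ indices $j$.
\end{definition}

Unique solvability follows from the maximum principle assumed in \cite{K2}, and the factors that we construct satisfy that principle. Multiplying the $Q_j$ and $\rho_j$ by constants shows that every Chebyshev space has finite contrast. Kounchev also admits weights which vanish on interfaces. These satisfy no contrast bound and are not considered here.

We fix a Chebyshev operator $L$ of order $2p$, for example $\Delta^p$. Thus $X(L)$ is itself an admissible space. The constant $\kappa_0\ge3$ is sufficiently large in terms of $D$ and $L$.

\begin{definition}
Put $\dist(Y,K)=\sup_{u\in K}\inf_{v\in Y}\|u-v\|$ and
\[
\hd^{\kappa,r}_{M,N}=\inf\dist(X+F,K_p^*).
\]
The infimum is over Chebyshev spaces $X$ of order $2M$ with contrast at most $\kappa$ and at most $r$ switches, and over subspaces $F\subset L_2(D)$ with $\dim F\le N$. For $r\ge M-1$ the switches are unrestricted, and we write $\hd^\kappa_{M,N}$.
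\end{definition}

Here is a heuristic reason for the number $\nu_\kappa$. A solution of $\kappa\partial_t^2w+\Delta_yw=0$ with frequency $\xi\in\mathbb Z^d$ in $y$ grows like $e^{t|\xi|/\sqrt\kappa}$. About $\nu_\kappa$ of these solutions grow by less than a small power of $\kappa$ across $D$. An oscillating weight can turn each of them into a useful low frequency. Solutions which grow much faster are invisible in the interior.

\section{Plan of the paper}

Section \ref{rem} collects facts on elliptic problems. Section \ref{jack} contains the Jackson type theorem. Section \ref{size} shows that, apart from finitely many directions, a Chebyshev space is concentrated near $\partial D$. The theorems about widths follow in Section \ref{widths}. The fibre construction is in the Appendix.

\section{Elliptic problems and the principal axes: a reminder}\label{rem}

Let $T$ be a Chebyshev operator of order $s$. We use three standard facts \cite{Ag,LM}.

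\smallskip
(E1) $T$ maps $H^s(D)$ onto $L_2(D)$ and $C^\infty(\overline D)$ onto itself, and $\|f\|_{H^s}\le C_T\|T^*f\|$ for $f\in H_0^s(D)$. This follows from successive Dirichlet problems for the $Q_j$ and $Q_j^*$.

(E2) Let $\gamma u$ consist of the normal derivatives of orders $j<s/2$ on $\partial D$. Since $T$ is strongly elliptic up to sign, $u\mapsto(Tu,\gamma u)$ is Fredholm of index zero from $H^s(D)$ to $L_2(D)\times\prod_jH^{s-j-1/2}(\partial D)$. As $T$ is onto, $\gamma|_{X(T)}$ is also Fredholm of index zero.

(E3) (Weyl's law.) In a smooth domain $G\subset D$, the $j$-th Dirichlet eigenvalues of $LL^*$ and of $L^*L$ are both asymptotic to $(j/\mathcal V(G))^{4p/n}$. Here
\[
\mathcal V(G)=(2\pi)^{-n}\bigl|\{(x,\xi):x\in G,\ |L_0(x,\xi)|<1\}\bigr|
\]
and $L_0$ is the principal symbol of $L$.

\begin{lemma}\label{dual}
If $v\in L_2(D)$ is orthogonal to $X(T)\cap C^\infty(\overline D)$, then $v=T^*g$ with $g\in H_0^s(D)$.
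\end{lemma}

\begin{proof}
Write $T=T'Q_1\rho_1^{-1}$ and solve $Q_1^*g_1=\rho_1v$ in $H^2\cap H_0^1$. For a smooth solution of $Q_1w=0$, Green's formula gives
\[
0=(v,\rho_1w)=\int_{\partial D}w\,A_1\nabla g_1\cdot\mathbf n .
\]
The boundary values of $w$ are arbitrary, so $g_1\in H_0^2(D)$. A smooth solution of $T'w=0$ has the form $w=Q_1\rho_1^{-1}u$ with smooth $u\in X(T)$, so $(g_1,w)=(v,u)=0$. We may therefore repeat the argument with $T'$ and $g_1$. At each step the extensions by zero satisfy the equation across $\partial D$, and interior regularity gains two derivatives.
\end{proof}

Let $0<\lambda_1\le\lambda_2\le\cdots$ be the Dirichlet eigenvalues of $LL^*$ in $D$, with orthonormal eigenfunctions $\phi_j$. The principal axes of $K_p^*$ found in \cite{K2} are $\psi_j=\lambda_j^{-1/2}L^*\phi_j$. They are orthonormal, orthogonal to $X(L)$, and satisfy $L\psi_j=\lambda_j^{1/2}\phi_j$.

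Let a subspace $Y$ contain $X(L)\cap C^\infty(\overline D)$. By Lemma \ref{dual}, every $v\perp Y$ equals $L^*f$ with $f\in H_0^{2p}(D)$, and then $(u,v)=(Lu,f)\le\|f\|$ for $u\in K_p^*$. Hence
\begin{equation}\label{duality}
\dist(Y,K_p^*)\le\sup\{\|f\|:f\in H_0^{2p}(D),\ L^*f\perp Y,\ \|L^*f\|\le1\}.
\end{equation}
If also $\psi_1,\dots,\psi_N\in Y$, these $f$ are orthogonal to $\phi_1,\dots,\phi_N$. Using the space $X(\Delta^{M-p}L)$ we obtain
\begin{equation}\label{trivial}
\hd^{\kappa,r}_{M,N}\le\lambda_{N+1}^{-1/2}\qquad(M\ge p,\ r\ge p,\ \kappa\ge\kappa_0).
\end{equation}

\section{A Jackson type theorem}\label{jack}

\begin{theorem}\label{jackson}
For $M>p$ and $\kappa\ge\kappa_0$ there is a Chebyshev space $X$ of order $2M$, with contrast at most $\kappa$ and at most $p+2$ switches, such that
\[
\dist(X,K_p^*)\le C\,(M^n\nu_\kappa)^{-2p/n},\qquad C=C(D,L).
\]
\end{theorem}

Write $x=(t,y)\in\mathbb R\times\mathbb R^d$ and $[g]_k=\|(-\Delta)^{k/2}g\|_{L_2(\mathbb R^n)}$. By H\"older's inequality,
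\begin{equation}\label{convex}
[g]_k\le[g]_0^{1-k/s}[g]_s^{k/s}\qquad(0\le k\le s).
\end{equation}
The theorem rests on two propositions. In both, $\kappa$ is sufficiently large in terms of $n$, and $c>0$ depends only on $n$.

\begin{proposition}\label{carrier}
Let $s$ be even, $2s\ge n$, $1\le m\le s$, and $Q=\kappa\partial_t^2+\Delta_y$. There is a smooth $\rho$ with $1\le\rho\le3$ and the following property. If $g\in H^s(\mathbb R^n)$ is supported in $[0,1]^n$ and $\int g\rho w=0$ for all smooth solutions of $Q^mw=0$, then
\[
[g]_s\ge(c\,m\,\nu_\kappa^{1/n})^s\,[g]_0 .
\]
\end{proposition}

\begin{proposition}\label{fibre}
Let $n\ge3$. There are smooth scalar functions $a,\rho$ with values in $[1,\kappa]$ and the following property. If $u,g\in H^1(\mathbb R^n)$ are supported in $[0,1]^n$ and $\dv a\nabla u=\rho g$ in $\mathbb R^n$, then $[g]_1\ge c\,\nu_\kappa^{1/n}[g]_0$.
\end{proposition}

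\begin{proof}[Proof of Theorem \ref{jackson}]
By translation and dilation, both propositions hold for a cube containing $\overline D$, with $c$ depending on its size. Put $M_0=\max(p,\lceil n/4\rceil)$. We choose $m$, $Q$, $\rho$, and put $s=2(M-m)$.

If $M>M_0$, let $m=\lceil(M-M_0)/2\rceil$. Then $s\ge2M_0$ and $M/(2M_0+2)\le m\le s$. Take $Q$ and $\rho$ from Proposition \ref{carrier}.

If $p<M\le M_0$, then $n\ge5$ and $M\le n$. Let $m=1$, and take $Q=\dv a\nabla$ and $\rho$ from Proposition \ref{fibre}.

In both cases put
\[
T=\Delta^{s/2-p}L,\qquad P=Q^m\rho^{-1}T,\qquad X=X(P).
\]
The contrast and the number of switches are as required. Let $v\perp X$. By Lemma \ref{dual}, $v=T^*g$ with $g\in H_0^s(D)$, which we extend by zero. If $w$ is smooth and $Q^mw=0$, then (E1) gives a smooth $u$ with $Tu=\rho w$. Since $u\in X$, we have $\int g\rho w=(v,u)=0$.

It follows that $[g]_s\ge\Lambda^s[g]_0$ with $\Lambda=cM\nu_\kappa^{1/n}$. In the first case this is Proposition \ref{carrier}. In the second, Lemma \ref{dual} gives $\rho g\in QH_0^2(D)$, and we apply Proposition \ref{fibre} and \eqref{convex}.

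Now $v=L^*f$ with $f=\Delta^{s/2-p}g$. By \eqref{convex} and (E1),
\[
\|f\|=[g]_{s-2p}\le\Lambda^{-2p}[g]_s=\Lambda^{-2p}\|\Delta^pf\|\le C\Lambda^{-2p}\|v\|.
\]
The theorem follows from \eqref{duality}.
\end{proof}

For Proposition \ref{carrier} we need a lemma on polynomials in one variable.

\begin{lemma}\label{poly}
There are absolute constants $c_*\in(0,1)$ and $C$ with the following property. Let $m\ge1$, $\mu=\max(1,\lfloor c_*m\rfloor)$, and let $\theta$ be real with $|\theta|\le c_*m$. Divide $[0,1]$ into equal intervals $I_1,\dots,I_\mu$, and let $S_i=S_1+(i-1)/\mu\subset I_i$ be intervals of length at most $1/(2\mu)$. For every $\alpha\in\mathbb C^\mu$ there is a polynomial $q$ of degree less than $m$ such that $w=qe^{\theta t}$ satisfies
\[
\sum_i\sup_{S_i}|w-\alpha_i|^2\le\tfrac14|\alpha|^2,\qquad\sum_i\sup_{I_i}|w|^2\le C|\alpha|^2 .
\]
\end{lemma}

\begin{proof}
Let $k=\lceil m/2\rceil$, and let $q_0$ be the Taylor polynomial of $e^{-\theta t}$ of degree $k-1$. For small $c_*$ we have, on $[0,1]$,
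\[
|q_0e^{\theta t}-1|\le e^{2|\theta|}|\theta|^k/k!\le(2c_*e^{1+4c_*})^k\le\tfrac18 .
\]
It suffices to find a polynomial $q_1$ of degree less than $k$ which satisfies both inequalities in place of $w$, with $\frac1{16}$ instead of $\frac14$. We then take $q=q_0q_1$. If $\mu=1$, let $q_1=\alpha_1$.

Otherwise $2\le\mu\le c_*m$. Let $\psi$ be continuous, equal to $\alpha_i$ on $S_i$, linear between these intervals and constant at the two ends. Then $\|\psi'\|^2\le8\mu|\alpha|^2$ and $\sum\sup_{I_i}|\psi|^2\le3|\alpha|^2$. Let $q_1'$ be the orthogonal projection of $\psi'$ onto the polynomials of degree at most $k-2$, and let $q_1(0)=\psi(0)$.

The error $e=\psi-q_1$ vanishes at $0$ and $1$, so it is orthogonal to the polynomials of degree at most $k-3$. Its Legendre expansion gives $\|e\|\le Cm^{-1}\|e'\|$, and $\|e'\|\le\|\psi'\|$. Therefore
\[
\sum_i\sup_{I_i}|e|^2\le\mu\|e\|^2+2\|e\|\|e'\|\le Cc_*|\alpha|^2\le\tfrac1{16}|\alpha|^2
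\]
for small $c_*$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{carrier}]
\textbf{(1)} \emph{The weight.} For a small $\varepsilon=\varepsilon(n)>0$, fixed in step (3), put
\begin{equation}\label{ell}
\ell=\lfloor(\varepsilon\sqrt\kappa\log\kappa)^{1/n}\rfloor,\qquad J=\ell^d .
\end{equation}
For large $\kappa$ we have $\ell\ge2$, $\log\kappa\le3n\log\ell$ and $J\le c_*\sqrt\kappa$. Take $\mu$ and $I_i$ from Lemma \ref{poly}, and put $\Lambda=\mu J$ and $h=1/\Lambda$. Note that $\Lambda\ge cm\nu_\kappa^{1/n}$.

Divide $I_i$ into consecutive intervals $S_{i1},\dots,S_{iJ}$ of length $h$, and put $S^k=\bigcup_iS_{ik}$. Choose smooth $\chi_k(t)$, supported in the interior of $S^k$, with $0\le\chi_k\le1$ and $\int_{S_{ik}}\chi_k=h/2$. Let $z_1,\dots,z_J$ enumerate $\{\ell+1,\dots,2\ell\}^d$, and define
\[
\omega_k=3\Lambda z_k,\qquad\rho=2+\sum_{k=1}^J\chi_k(t)\,e^{-t|\omega_k|/\sqrt\kappa}\cos(\omega_k\cdot y).
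\]

\textbf{(2)} \emph{Recovering a low frequency.} For $\xi\in\mathbb Z^d$ put $g_\xi(t)=\int g(t,y)e^{-i\xi\cdot y}dy$. Fix $\eta\in\mathbb Z^d$ with $|\eta|\le\Lambda$, and write
\[
\Gamma_z=e^{3\Lambda|z|/\sqrt\kappa}\,|g_{\eta+3\Lambda z}|\qquad(z\in\mathbb Z^d).
\]
Given $k$, let $\xi=\eta+\omega_k$ and $\theta=(|\xi|-|\omega_k|)/\sqrt\kappa$. Then $|\theta|\le\Lambda/\sqrt\kappa\le c_*m$. If $\deg q<m$, the function $q(t)e^{t|\xi|/\sqrt\kappa-i\xi\cdot y}$ is annihilated by $Q^m$. So for $w=qe^{\theta t}$ the hypothesis reads
\begin{equation}\label{orth}
\int_0^1w\,(\chi_kg_\eta+E_k)\,dt=0,\qquad E_k:=2e^{t|\omega_k|/\sqrt\kappa}(\rho g)_\xi-\chi_kg_\eta .
\end{equation}
Expanding $\rho$ and using $|z_k|-|z_l|\le|z_k\pm z_l|$, we get
\begin{equation}\label{Ek}
|E_k|\le4\Gamma_{z_k}+\sum_l\chi_l\Gamma_{z_k+z_l}+\sum_{l\ne k}\chi_l\Gamma_{z_k-z_l}.
\end{equation}

Put $e_k^2=\sum_i(\int_{I_i}|E_k|)^2$. Apply Lemma \ref{poly} to the intervals $S_{ik}$, with $\bar\alpha_i$ equal to the value of $g_\eta$ at a point of $S_{ik}$. On $S_{ik}$ we have $|g_\eta-\bar\alpha_i|\le h^{1/2}\|g_\eta'\|_{L_2(S_{ik})}$ and
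\[
wg_\eta=|\alpha_i|^2+(w-\alpha_i)\bar\alpha_i+w(g_\eta-\bar\alpha_i).
\]
Thus \eqref{orth} yields
\[
\tfrac h4|\alpha|^2\le Ch^{3/2}|\alpha|\,\|g_\eta'\|_{L_2(S^k)}+C|\alpha|e_k .
\]
Also $\|g_\eta\|_{L_2(S^k)}\le h^{1/2}|\alpha|+h\|g_\eta'\|_{L_2(S^k)}$. Combining these, squaring and summing over $k$, we obtain
\begin{equation}\label{low}
\|g_\eta\|^2\le Ch^2\|g_\eta'\|^2+Ch^{-1}\sum_ke_k^2 .
\end{equation}

\textbf{(3)} \emph{The error terms.} We have $(\int_{I_i}\chi_l\Gamma_z)^2\le h\int_{S_{il}}\Gamma_z^2$ and $|I_i|=hJ$. For fixed $z$, the relation $z=z_k\pm z_l$ assigns to each $k$ at most one $l$, and to each $l$ at most two $k$. Grouping the two sums in \eqref{Ek} by $z$ and using Minkowski's inequality, we find
\begin{equation}\label{err}
\Bigl(h^{-1}\sum_ke_k^2\Bigr)^{1/2}\le4\Bigl(J\sum_k\|\Gamma_{z_k}\|^2\Bigr)^{1/2}+\sqrt2\sum_{1\le|z|\le4\ell\sqrt d}\|\Gamma_z\| .
\end{equation}
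In this range $|z|/\log(2|z|)\le C\ell/\log\ell$. Since $\mu\le s$,
\[
\frac{3\Lambda|z|}{\sqrt\kappa}\le\frac{Cs\,\ell^n}{\sqrt\kappa\log\ell}\log(2|z|)\le C\varepsilon s\log(2|z|)\le\frac s{2n}\log(2|z|),
\]
where the last inequality fixes $\varepsilon$. Further, $|\eta+3\Lambda z|\ge2\Lambda|z|$, and $2s\ge n$ gives $s(1-\frac1{2n})\ge\frac d2+\frac14$. With $\beta_\xi=(|\xi|/\Lambda)^s\|g_\xi\|$ we conclude that
\[
\|\Gamma_z\|\le|z|^{-d/2-1/4}\beta_{\eta+3\Lambda z}.
\]
Now $|z_k|^d\ge J$ and $\sum_{z\ne0}|z|^{-d-1/2}<\infty$. So \eqref{err} and the Cauchy--Schwarz inequality give
\[
h^{-1}\sum_ke_k^2\le C\sum_{z\ne0}\beta_{\eta+3\Lambda z}^2 .
\]

\textbf{(4)} \emph{Summation.} The points $\eta+3\Lambda z$ with $|\eta|\le\Lambda$ are distinct. Sum \eqref{low} over $\eta$, and use $\|g_\xi\|\le\beta_\xi$ for $|\xi|>\Lambda$. Parseval's identity on $[0,2\pi]^d$ gives
\[
\|g\|^2\le C\Lambda^{-2}\|\partial_tg\|^2+C\Lambda^{-2s}\|\Delta_y^{s/2}g\|^2,\qquad C=C(n).
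\]
Let $g\ne0$ and write $[g]_s=(\sigma\Lambda)^s[g]_0$. By \eqref{convex}, $1\le C\sigma^2+C\sigma^{2s}$. Hence $\sigma\ge c(n)$.
\end{proof}

\section{The interior size of a Chebyshev space}\label{size}

In this section $X=X(P)$ has order $2M$, contrast at most $\kappa\ge3$ and at most $r\ge1$ switches.

\begin{theorem}\label{conc}
For every compact $G\subset D$ and $\varepsilon\in(0,1)$, the space $\overline X$ has a closed subspace $X'$ of codimension at most
\[
C(D,G,\varepsilon)\,M^n\bigl(\sqrt\kappa\log(M\kappa^r)\bigr)^{n-1}
\]
such that $\|u\|_{L_2(G)}\le\varepsilon\|u\|$ for all $u\in X'$.
\end{theorem}

Fix concentric balls $B_\tau$ and a radius $R\le1$ with $\overline{B_{3R}}\subset D$. Constants may depend on $n$ and $R$. To $u\in X$ we attach the chain
\begin{equation}\label{chain}
u_1=u/\rho_1,\qquad Q_ju_j=\rho_{j+1}u_{j+1}\quad(1\le j\le M),
\end{equation}
where $u_{M+1}=0$ and $\rho_{M+1}=1$. We first control the whole chain by $u$.

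\begin{lemma}\label{cacc}
For $u\in X$ and $1\le j\le M$,
\[
\int_{B_{2R}}(A_j\nabla u_j\cdot\nabla u_j+u_j^2)\le(M\kappa^r)^{CM}\|u\|^2 .
\]
\end{lemma}

\begin{proof}
Choose $\zeta\in C_c^\infty(B_{3R})$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_{2R}$. Put
\[
a_j^2=\int\zeta^{4j}\rho_ju_j^2,\qquad e_j^2=\max\Bigl(a_j^2,\int\zeta^{4j+2}A_j\nabla u_j\cdot\nabla u_j\Bigr).
\]
Let $\vartheta_j=\sqrt\kappa$ if $j$ is a switch, and $\vartheta_j=1$ otherwise. Then $\rho_{j+1}\le\vartheta_j^2\rho_j$ and $A_j\le\vartheta_j^2A_{j+1}$ for $j<M$. Test the $j$-th equation in \eqref{chain} with $\zeta^{4j+2}u_j$ and, for $j<M$, with $\zeta^{4j+4}u_{j+1}$. The Cauchy--Schwarz inequality gives
\[
e_j^2\le a_j(\vartheta_ja_{j+1}+\sigma e_j),\qquad a_{j+1}^2\le e_j(\vartheta_je_{j+1}+\sigma a_{j+1}).
\]
Here $\sigma=CM\sqrt\kappa\ge1$ accounts for the terms containing $\nabla\zeta$, $b_j$ and $c_j$.

So the sequence $(y_1,\dots,y_{2M+1})=(a_1,e_1,\dots,a_M,e_M,0)$ satisfies
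\[
y_i^2\le y_{i-1}(\vartheta_i'y_{i+1}+\sigma y_i)\qquad(2\le i\le2M),
\]
with $\vartheta_i'\ge1$ and $\prod\vartheta_i'\le\kappa^r$. If $y_{i+1}\le qy_i$, it follows that $y_i\le(\vartheta_i'q+\sigma)y_{i-1}$. Downward induction from $y_{2M+1}=0$ gives $y_i\le2M\sigma\kappa^ry_{i-1}$ for all $i\ge2$. Since $y_1\le\|u\|$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{conc}]
After covering $G$ by finitely many balls and decreasing $\varepsilon$, it suffices to treat $G=\overline{B_R}$.

\textbf{(1)} Put $v_j=\kappa^ju_j$ and $v=(v_1,\dots,v_M)$, so that $|Q_jv_j|\le|v_{j+1}|$. For $R\le\tau\le2R$ consider the quadratic form
\[
\mathcal E_\tau(u)=\sum_j\int_{B_\tau}(A_j\nabla v_j\cdot\nabla v_j+v_j^2).
\]
Its derivative $\mathcal E_\tau'$ in $\tau$ is the same integral over $\partial B_\tau$. Since $|u|\le|v_1|$, Lemma \ref{cacc} gives
\begin{equation}\label{ends}
\|u\|_{L_2(B_R)}^2\le\mathcal E_R(u),\qquad\mathcal E_{2R}(u)\le\mathcal A\|u\|^2,\qquad\mathcal A=(M\kappa^r)^{CM}.
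\end{equation}
Green's formula and the bound $|v_jb_j\cdot\nabla v_j|\le\frac12|\nabla v_j|^2+\frac12|b_j|^2v_j^2$ give
\begin{equation}\label{green}
\mathcal E_\tau\le2\sqrt\kappa\,\|v\|_{L_2(\partial B_\tau)}(\mathcal E_\tau')^{1/2}+5\sqrt\kappa\,\|v\|_{L_2(B_\tau)}^2 .
\end{equation}

\textbf{(2)} Put $\Theta=3R^{-1}\log(\mathcal A/\varepsilon^2)\ge1$ and fix $\tau$. Require each $v_j$ to be orthogonal to the Neumann eigenfunctions of $-\Delta$ in $B_\tau$ with eigenvalue below $10\sqrt\kappa$. Require also its trace on $\partial B_\tau$ to be orthogonal to the spherical harmonics with eigenvalue below $16\kappa\Theta^2$. Since $n/4\le(n-1)/2$, the number of these conditions is at most
\[
CM\bigl(\kappa^{n/4}+(\sqrt\kappa\,\Theta)^{n-1}\bigr)\le k:=\lceil2CM(\sqrt\kappa\,\Theta)^{n-1}\rceil .
\]
Under them, \eqref{green} becomes $\mathcal E_\tau\le\mathcal E_\tau'/(2\Theta)+\mathcal E_\tau/2$, that is, $\mathcal E_\tau'\ge\Theta\mathcal E_\tau$.

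\textbf{(3)} We now use the determinant argument of \cite{LW,HMP}. Suppose that $\|u\|_{L_2(B_R)}\ge\varepsilon\|u\|$ on a subspace $V\subset X$ of dimension $2k$. By \eqref{ends}, the forms $\mathcal E_\tau$ are positive definite on $V$, and $\mathcal E_{2R}\le\mathcal A\varepsilon^{-2}\mathcal E_R$ there.

The derivative of $\log\det(\mathcal E_\tau|_V)$ is the sum of the nonnegative values of $\mathcal E_\tau'$ on any $\mathcal E_\tau$-orthonormal basis of $V$. We can choose such a basis with $k$ members satisfying the conditions of step (2). So the derivative is at least $k\Theta$. Integration gives $k\Theta R\le2k\log(\mathcal A/\varepsilon^2)$, contrary to the choice of $\Theta$. Hence no such $V$ exists.

Let $S$ be the self-adjoint operator on $\overline X$ with $(Su,u)=\|u\|_{L_2(B_R)}^2$. Its spectral subspace for $(\varepsilon^2,\infty)$ has dimension less than $2k$. Otherwise, approximating $2k$ orthonormal vectors in it by elements of $X$ would produce a space $V$ as above. We take for $X'$ the orthogonal complement of this spectral subspace.
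\end{proof}

\section{Generalization of Kounchev's theorem about widths}\label{widths}

Items 1 and 2 below are Kounchev's conclusions, which we prove for variable-coefficient $L$ for completeness. Items 3 and 4 are the main result.

\begin{theorem}\label{main}
Let $L$ be a Chebyshev operator of order $2p$, and let $\kappa\ge\kappa_0$ and $N\ge0$.
\begin{enumerate}
\item If $M<p$, then $\hd^\kappa_{M,N}=\infty$.
\item If $M=p$, then $\hd^\kappa_{M,N}=\lambda_{N+1}^{-1/2}$, and $X(L)\oplus\operatorname{span}\{\psi_1,\dots,\psi_N\}$ is extremal.
\item If $M>p$, then, with positive constants depending only on $D$, $L$ and $M$,
\[
c\,(N+\nu_\kappa)^{-2p/n}\le\hd^\kappa_{M,N}\le C\,(N+\nu_\kappa)^{-2p/n}.
\]
\item If $M>p$ is fixed, then
\[
\lambda_{N+1}^{1/2}\,\hd^\kappa_{M,N}\longrightarrow
\begin{cases}1&\text{as }N/\nu_\kappa\to\infty,\\0&\text{as }(N+1)/\nu_\kappa\to0.\end{cases}
\]
\end{enumerate}
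\end{theorem}

\begin{theorem}\label{uniform}
There are $c,C>0$, depending only on $D$ and $L$, such that for all $M>p$, $N\ge0$, $\kappa\ge\kappa_0$ and $r\ge p+2$,
\[
c\Bigl(N+M^n\bigl(\sqrt\kappa\log(M\kappa^r)\bigr)^{n-1}\Bigr)^{-2p/n}\le\hd^{\kappa,r}_{M,N}\le C\,(N+M^n\nu_\kappa)^{-2p/n}.
\]
In particular, for fixed $r$ and $a$, the right-hand side is the exact order in the whole range $M\le\kappa^a$. With unrestricted switches,
\begin{equation}\label{all}
c\,(N+M^{2n-1}\nu_\kappa)^{-2p/n}\le\hd^\kappa_{M,N}\le C\,(N+M^n\nu_\kappa)^{-2p/n}.
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{uniform}]
By (E3), $\lambda_{N+1}\asymp(N+1)^{4p/n}$. The upper bound follows by taking the smaller of the bounds in \eqref{trivial} and Theorem \ref{jackson}.

For the lower bound, let $G$ be a smooth domain with $\overline G\subset D$, and let $\mu_j(G)$ be the Dirichlet eigenvalues of $L^*L$ in $G$. Given admissible $X$ and $F$, take $X'$ from Theorem \ref{conc}, and let $k$ be the integer part of the bound on its codimension. There is an orthogonal decomposition $\overline X+F=X'\oplus W$ with $\dim W\le N+k$.

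The span of the first $N+k+1$ eigenfunctions in $G$, extended by zero, contains a unit vector $v\perp W$. We have $v\in H^{2p}(D)$ and $\|Lv\|^2\le\mu_{N+k+1}(G)$. Since $v$ vanishes outside $G$, its projection onto $X'$ has norm at most $\varepsilon$. Hence
\begin{equation}\label{lower}
\hd^{\kappa,r}_{M,N}\ge(1-\varepsilon^2)^{1/2}\,\mu_{N+k+1}(G)^{-1/2}.
\end{equation}
Now fix a ball $G$, take $\varepsilon=1/2$ and use (E3). For \eqref{all}, take $r=M+1$ and note that $\log(M\kappa^{M+1})\le3M\log\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Item 3 is contained in \eqref{all}, and it implies the second limit in item 4.

Suppose that $N/\nu_\kappa\to\infty$, and fix $G$ and $\varepsilon$. Then $k=o(N)$ in \eqref{lower}, so (E3) gives
\[
\liminf\lambda_{N+1}^{1/2}\hd^\kappa_{M,N}\ge(1-\varepsilon^2)^{1/2}\bigl(\mathcal V(G)/\mathcal V(D)\bigr)^{2p/n}.
\]
Let $G$ exhaust $D$ and let $\varepsilon\to0$. Together with \eqref{trivial}, this proves the first limit.

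Finally, let $M\le p$ and suppose that $\dist(X+F,K_p^*)<\infty$, where $X=X(P)$. The linear space $Z=X(L)$ lies in $K_p^*$, so $Z\subset\overline X+F$. Thus $Y=Z\cap\overline X=Z\cap X$ has codimension $k\le N$ in $Z$, and it is closed in $H^{2p}$. Let $\gamma$ consist of the first $p$ normal traces. By (E2), $\gamma|_Y$ is Fredholm of index $-k$.

If $M<p$, then $\gamma(Y)$ contains an infinite-dimensional space of data whose first $M$ components vanish. This contradicts (E2) for $P$, and item 1 follows.

If $M=p$, then $\gamma|_X$ has index zero, so $Y$ has codimension $k$ in $X$ as well. Therefore $\dim\bigl((\overline X+F)/\overline Y\bigr)\le k+N$. Also $\dim(\overline Z/\overline Y)=k$, because $Z\cap\overline Y=Y$. Hence $\overline X+F=\overline Z\oplus F'$ with $\dim F'\le N$. Some unit vector $v\in\operatorname{span}\{\psi_1,\dots,\psi_{N+1}\}$ is orthogonal to this space, and $\|Lv\|\le\lambda_{N+1}^{1/2}$. So the distance is at least $\lambda_{N+1}^{-1/2}$. By \eqref{duality}, the space in item 2 attains this value.
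\end{proof}

\section{Appendix}

\subsection{Proof of Proposition \ref{fibre}}

We shall choose a large $\Theta\ge1$ and then a small $\varepsilon>0$. The constants $C$ depend only on $n$, provided $\kappa$ is large in terms of $n$, $\Theta$ and $\varepsilon$. With $\ell$ and $J$ as in \eqref{ell}, put
\[
h=1/J,\qquad\delta=h/(6\ell),\qquad\tau=\Theta/(\delta\sqrt\kappa).
\]
Then $\delta^d=6^{-d}h^n$. For large $\kappa$,
\[
1\le\tau\le6\Theta\varepsilon\log\kappa\le h/\delta,\qquad\kappa^{-1/2}\le h\le\kappa^{-1/4}.
\]

\textbf{(1)} \emph{The conductors.} Divide $[0,1]^n$ into cubes of side $h$. We describe the construction in the column $y\in[0,h]^d$ and translate it to the other columns. Enumerate $\{0,\dots,\ell-1\}^d$ as $z_1,\dots,z_J$, with nonincreasing first coordinate. Put
\[
\Sigma_k=3\delta z_k+[\delta,2\delta]^d\subset[0,h/2]^d,\qquad t_k=(k-\tfrac12)h .
\]
The $k$-th conductor is the union of
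\begin{itemize}
\item the fibre $[-1,t_k+2\delta]\times\Sigma_k$;
\item the box $[t_k+\delta,t_k+h/4]\times[5h/8,7h/8]\times[0,h/2]^{d-1}$;
\item the arm obtained by sweeping $[t_k+\delta,t_k+2\delta]\times\Sigma_k$ in the positive $y_1$ direction up to $y_1=7h/8$.
\end{itemize}
Any fibre lying in the direction of an arm has a smaller index and has already ended. So distinct conductors are at distance at least $2\delta$. Index the conductors of all columns as $\mathcal C_i$, with data $\Sigma_i$, $t_i$ and boxes $\Omega_i$. Each cube of side $h$ contains exactly one box.

For the moment let $a=\kappa$ on the conductors and $a=1$ elsewhere. Choose $\beta_i\in C_c^\infty(\Omega_i)$ with $0\le\beta_i\le\frac12$ and $\int\beta_i=c(n)h^n$, and put $\rho=1+\kappa\sum\beta_i$. After dividing $u$ by $\kappa$, the equation is
\begin{equation}\label{eq}
\dv a\nabla u=f,\qquad f=\Bigl(\kappa^{-1}+\sum\beta_i\Bigr)g .
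\end{equation}
Let $g_i$ and $u_i$ be the means of $g$ and $u$ with weight $\beta_i$. Our aim is to show that the $g_i$ are small.

Let $\varphi(0)=0$, with $\varphi'=2$ on the first half and $\varphi'=0$ on the second half of each interval $[(k-1)h,kh]$. Put $W=e^{-\tau\varphi(t)}$ and $W_i=W(t_i)$. On $[0,1]$ we have $e^{-\tau}\le W\le1$ and $W\asymp e^{-\tau t}$. Moreover $W=W_i$ on $\mathcal C_i\cap\{t\ge t_i\}$. Expanding $\int(\chi'+\tau\chi)^2$ for $\chi=e^{-\tau t}\psi$ gives
\begin{equation}\label{hardy}
\tau^2\int_0^{t_i}W^2\psi^2+\tau W_i^2\psi(t_i)^2\le C\int_0^{t_i}W^2(\psi')^2\qquad\text{if }\psi(0)=0 .
\end{equation}
All volume integrals below are over the unit cube. Put
\[
U^2=\int W^2a|\nabla u|^2+h^2\kappa^{-1}\|g\|^2,\qquad F=|\nabla u|+\kappa^{-1}|g|,
\]
so that $\|WF\|\le2U$. Finally, let $\theta_i=(1-\dist(x,\mathcal C_i)/\delta)_+$. The sets $\{\theta_i>0\}$ are disjoint, and $a=1$ almost everywhere on $\{\nabla\theta_i\ne0\}$.

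\textbf{(2)} \emph{The means of $g$.} Testing \eqref{eq} with $\theta_i$ gives $h^n|g_i|\le C\int(|\nabla\theta_i|+\theta_i)F$. Moreover,
\[
W_i^2\int(|\nabla\theta_i|+\theta_i)^2W^{-2}\le C\delta^{-2}(\delta^d/\tau+h^d\delta)+Ch^n\le C\delta^{-2}h^n/\tau .
\]
The three terms come from the fibre, the layer around the arm and box, and the box itself. By the Cauchy--Schwarz inequality,
\begin{equation}\label{gi}
h^n\sum W_i^2g_i^2\le C\delta^{-2}\tau^{-1}U^2=C\Theta^{-2}\tau\kappa\,U^2 .
\end{equation}

\textbf{(3)} \emph{The means of $u$.} For $-1<t<t_i$ the function $\theta_i$ depends only on $y$. In this range let $w_i(t)$ be the mean of $u(t,\cdot)$ over $\Sigma_i$, and put
\[
\Phi_i(t)=\int a\theta_i\,\partial_tu\,dy,\qquad F_i(t)^2=\int_{\theta_i>0}F^2dy .
\]
Both $w_i$ and $\Phi_i$ vanish for $t<0$. Testing \eqref{eq} with $\theta_i$ times a function of $t$ gives $\Phi_i'=\int(\nabla u\cdot\nabla\theta_i+\kappa^{-1}\theta_ig)\,dy$. This identity and the definition of $\Phi_i$ yield
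\[
|\Phi_i'|\le C\delta^{d/2-1}F_i,\qquad|\Phi_i-\kappa\delta^dw_i'|\le C\delta^{d/2}F_i .
\]
Apply \eqref{hardy} to $\Phi_i$ and then to $w_i$. Since $\tau\delta\le1$,
\begin{equation}\label{wi}
\delta^d\sum_i\Bigl(\tau^2\int_0^{t_i}W^2w_i^2+\tau W_i^2w_i(t_i)^2\Bigr)\le\frac{CU^2}{(\kappa\tau\delta)^2}=\frac{CU^2}{\Theta^2\kappa}.
\end{equation}

Next we claim that
\[
|u_i-w_i(t_i)|^2\le Ch\delta^{-d}\int_{\mathcal C_i\cap\{t>t_i\}}|\nabla u|^2 .
\]
Indeed, join the face $\{t_i\}\times\Sigma_i$ to a cube inside $\Omega_i$ by a chain of at most $Ch/\delta$ adjacent cubes of side $\delta$ in $\mathcal C_i$. Consecutive means of $u$, starting with the mean over the face, differ by at most $C\delta^{1-n/2}$ times the norm of $\nabla u$ on the cubes involved. The last mean differs from $u_i$ by at most $C\delta^{1-n/2}\|\nabla u\|_{L_2(\Omega_i)}$, by the Sobolev--Poincar\'e inequality with exponent $2n/(n-2)$. The Cauchy--Schwarz inequality proves the claim.

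Since $a=\kappa$ on $\mathcal C_i$, the claim and \eqref{wi} give
\begin{equation}\label{ui}
h^n\sum W_i^2u_i^2\le C\Bigl(\frac1{\Theta^2\tau\kappa}+\frac h\kappa\Bigr)U^2\le\frac{CU^2}{\Theta^2\tau\kappa}.
\end{equation}
The Poincar\'e inequality in the cubes of side $h$ now yields $\|Wu\|\le ChU$.

\textbf{(4)} \emph{The energy estimate.} Testing \eqref{eq} with $W^2u$ gives
\[
\int W^2a|\nabla u|^2\le2\Bigl|\int W^2fu\Bigr|+C\tau^2\int_{\varphi'\ne0}aW^2u^2 .
\]
The set $\{\varphi'\ne0\}$ meets $\mathcal C_i$ only where $t<t_i$. By \eqref{wi}, the Poincar\'e inequality on $\Sigma_i$ and the bound on $\|Wu\|$, the last term is at most $C(\Theta^{-2}+\tau^2h^2)U^2$.

In the first term write $u=u_i+(u-u_i)$ on the support of $\beta_i$. By \eqref{gi}, \eqref{ui}, the Poincar\'e inequality on $\Omega_i$, where $a=\kappa$, and the bound on $\|Wu\|$,
\[
\Bigl|\int W^2fu\Bigr|\le C\Theta^{-2}U^2+Ch\kappa^{-1/2}\|g\|\,U .
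\]
Altogether,
\[
U^2\le C(\Theta^{-2}+\tau^2h^2)U^2+Ch\kappa^{-1/2}\|g\|\,U .
\]
Fix $\Theta$ so that $C\Theta^{-2}\le\frac14$, and put $\varepsilon=1/(48\Theta)$. For large $\kappa$ we get $U\le Ch\kappa^{-1/2}\|g\|$. Since $W_i\ge e^{-\tau}\ge\kappa^{-1/8}$, inequality \eqref{gi} gives
\[
h^n\sum g_i^2\le C\tau\kappa^{1/4}h^2\|g\|^2\le C\tau\kappa^{-1/4}\|g\|^2 .
\]
On the other hand, $\|g\|^2\le2h^n\sum g_i^2+Ch^2\|\nabla g\|^2$ by the Poincar\'e inequality. So for large $\kappa$,
\begin{equation}\label{final}
\|g\|\le C_1h\|\nabla g\|,\qquad h\le C\nu_\kappa^{-1/n}.
\end{equation}

\textbf{(5)} \emph{Smoothing.} Keep $\kappa$ fixed, and let $a^{(k)}$ be mollifications of $a$ converging almost everywhere. Suppose that \eqref{final}, with $2C_1$ in place of $C_1$, fails for every $a^{(k)}$. Then there are pairs $u^{(k)},g^{(k)}$ with $\|g^{(k)}\|=1$ and $\|\nabla g^{(k)}\|\le1/(2C_1h)$. The $u^{(k)}$ are bounded in $H^1$ by the equation. A subsequence of the pairs converges weakly in $H^1$ and strongly in $L_2$. The limit solves the equation with coefficient $a$ and contradicts \eqref{final}. Hence some smooth $a^{(k)}$ has the required property. \qed

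\section{Some open problems}

\begin{enumerate}
\item For fixed $\kappa$ and $N$ and unrestricted switches, \eqref{all} places the decay between $M^{-2p}$ and $M^{-2p(2-1/n)}$. We do not know the true exponent.
\item For fixed $r$, can $\log(M\kappa^r)$ in Theorem \ref{uniform} be replaced by $\log\kappa$?
\item Does $\lambda_{N+1}^{1/2}\hd^\kappa_{M,N}$ converge when $\kappa\to\infty$ and $N/\nu_\kappa$ has a finite positive limit?
\end{enumerate}

\end{document}
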